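# A Short Complexity Proof for Adaptive Level-set Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the cost-complexity theorem of Croci, Haji-Ali and Powell for approximating level-sets from noisy samples. The proof follows a point of the domain to the level at which its cell stops being refined. Work and error are then each bounded by one inclusion of events. The theorem as printed needs two corrections: a restriction on the parameters, and a stability property that polynomial schemes on boxes or simplices have automatically. For stable schemes we prove it for exactly the parameters for which it is true, and we show by example that neither correction can be dropped. A modified algorithm attains the claimed complexity under the original hypotheses alone.

## 1 Introduction

This paper concerns the cost of approximating the level-set

$$\mathcal L_0=\{x\in\bar D: f(x)=0\}$$

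of a Lipschitz function on a bounded domain $D\subset\mathbb R^d$. A point value of $f$ can be estimated at cost $M$ with $L^p$ error $O(M^{-\beta})$, and a local approximation scheme of order $\alpha$ is available. Throughout,

$$q=\frac p{p+1},\qquad \alpha_p=q\alpha,\qquad s=d+\frac\alpha\beta .$$

A uniform grid reaches accuracy $\varepsilon$ at cost $O(\varepsilon^{-s/\alpha_p})$. Croci, Haji-Ali and Powell [3] refine only the cells on which the local approximation comes close to zero, using thresholds that depend on a parameter $R$. Their main result [3, Theorem 3.10] asserts that, for $1<R<\alpha_p$, the expected cost falls to

$$O\big(\varepsilon^{-(s-1)/\alpha_p}\big).\tag{1.1}$$

Taken literally this assertion is false, so it cannot be proved word for word. Our contributions are:

- a short proof of (1.1), with the algorithm and thresholds of [3] unchanged, for every stable scheme (Definition 2.5) and all parameters satisfying
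$$R\le qs\qquad\text{and}\qquad \lambda:=\alpha_p\Big(1-\frac1R+\frac q{R^2}\Big)\ge1;\tag{1.2}$$
- a counterexample for every choice of parameters violating (1.2), and another showing that stability cannot be omitted;
- a proof of (1.1) under exactly the hypotheses of [3], with neither stability nor (1.2), for a modified algorithm.

The only earlier proof known to us is that of [3]. It uses recursive formulas for work and error, extensions of the approximation operators to spaces of random fields, two cell-counting results, and a separate treatment of coarse levels. We need none of these. Our proof of the main theorem consists of Proposition 2.4 and Sections 3.1–3.4, with Lemma 2.6 verifying stability. It invokes no result of [3].

The closest argument is that of Haji-Ali, Spence and Teckentrup [5], who refine a single random variable adaptively and split work and error according to its final level. Their method is related to the selective refinement of [4], and is the origin of the thresholds in [3]. Our observation is that the grid algorithm has the same structure once the spatial point is made part of the sample. The Markov estimates for the error are those of [3, 5], and the second bound in (2.3) is the comparison inequality of Audibert and Tsybakov [1, Lemma 5.2]. Noise-free refinement near a level-set is studied by Min and Gibou [6] and by Bachoc, Cesari and Gerchinovitz [2]. The test in Section 3.5 is a noisy version of their Lipschitz pruning rules.

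Section 2 gives the assumptions and the algorithm. Section 3 proves the complexity bounds, Section 4 contains the counterexamples, and Section 5 concludes.

## 2 Problem Setup and Algorithm

We write $A\lesssim B$ if $A\le CB$ with $C$ independent of the levels, the cell and $\varepsilon$, and $A\asymp B$ if also $B\lesssim A$. Lebesgue measure is denoted by $\mu$.

Let $h_\ell=h_0b^{-\ell}$ with $b>1$, and let $U_0,U_1,\dots$ be nested uniform tessellations of $\bar D$. The cells of $U_\ell$ are closed, have volume $\asymp h_\ell^d$ and diameter $\lesssim h_\ell$, and overlap only in null sets, which we ignore. As in [3], one evaluation of the random approximation $\tilde f_\ell$ of $f$ costs $M_\ell=M_0h_\ell^{-\alpha/\beta}$.

Assumptions 2.1–2.3 below are the hypotheses of [3, Theorem 3.10].

**Assumption 2.1.** The function $f$ is Lipschitz on $\bar D$. For some $1\le p<\infty$, $\beta>0$ and $\sigma\ge0$,

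$$\mathbb E\big[|f(x)-\tilde f_\ell(x)|^p\big]^{1/p}\le\sigma M_\ell^{-\beta}\qquad\text{for all }x\in\bar D\text{ and all }\ell.$$

No independence between evaluations is assumed. We fix $K>0$ such that

$$|f(x)-f(y)|\le Kh_\ell\qquad\text{for }x,y\in\square\in U_\ell.\tag{2.1}$$

**Assumption 2.2.** There are $\rho_0,\delta>0$ such that, for $0<t<\delta$,

$$\mu\{|f|\le t\}\le\rho_0t.\tag{2.2}$$

After replacing $\rho_0$ by $\max\{\rho_0,\mu(\bar D)/\delta\}$, we may use (2.2) for all $t>0$.

### 2.1 Local Approximation

Each cell $\square\in U_\ell$ has $N$ nodes $x_1,\dots,x_N$ and a continuous, bounded operator $T_\ell^\square:\mathbb R^N\to C^0(\square)$. Put

$$I_\ell^\square g=T_\ell^\square\big(g(x_1),\dots,g(x_N)\big),\qquad \hat f_\ell^\square=I_\ell^\square\tilde f_\ell .$$

**Assumption 2.3.** The operators satisfy $\|T_\ell^\square v-T_\ell^\square w\|_{L^p(\square)}\le K_\ell^\square\|v-w\|_p$ for all $v,w\in\mathbb R^N$. Moreover, for some $\alpha>1/q$,

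$$\sum_{\square\in U_\ell}(K_\ell^\square)^p\lesssim1,\qquad \sum_{\square\in U_\ell}\|f-I_\ell^\square f\|_{L^p(\square)}^p\lesssim h_\ell^{\alpha p}.$$

We work on $\bar D\times\Omega$ with the finite measure $\nu=\mu\otimes\mathbb P$, and write $\|\cdot\|$ for the norm of $L^p(\nu)$. For $x\in\square\in U_\ell$ define

$$\hat f_\ell(x)=\hat f_\ell^\square(x),\qquad e_\ell=|f-\hat f_\ell|,\qquad e_\ell^*(x)=\max_\square|f-\hat f_\ell^\square|,\qquad Z_\ell(x)=\min_\square|\hat f_\ell^\square|.$$

These functions are defined on every cell, whether or not the algorithm visits it.

**Proposition 2.4.** We have $\|e_\ell\|\lesssim h_\ell^\alpha$ and, uniformly in $t>0$,

$$\nu\{e_\ell>t\}\lesssim(h_\ell^\alpha/t)^p,\qquad \nu\{|f|\le e_\ell\}\lesssim h_\ell^{\alpha_p}.\tag{2.3}$$

*Proof.* By Assumptions 2.1 and 2.3,

$$\sum_{\square\in U_\ell}\mathbb E\|I_\ell^\square f-\hat f_\ell^\square\|_{L^p(\square)}^p\le N\sigma^pM_\ell^{-\beta p}\sum_{\square\in U_\ell}(K_\ell^\square)^p\lesssim h_\ell^{\alpha p}.$$

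The triangle inequality gives $\|e_\ell\|\lesssim h_\ell^\alpha$, and Markov's inequality gives the first bound in (2.3). For the second, use $\{|f|\le e_\ell\}\subset\{|f|\le t\}\cup\{e_\ell>t\}$ with $t=h_\ell^{\alpha_p}$, together with (2.2) and $p(\alpha-\alpha_p)=\alpha_p$. ∎

The algorithm tests a minimum over a cell, which an $L^p$ bound cannot control. The proof of [3, Corollary 3.3] passes over this point by replacing a supremum of the error with an infimum. The following weak property fills the gap.

**Definition 2.5.** The scheme is *stable* if there is a constant $\Lambda$ such that

$$\nu\{e_\ell^*>\Lambda h_\ell\}\lesssim h_\ell.\tag{2.4}$$

**Lemma 2.6.** The scheme is stable in each of the following cases.

1. Every cell is an affine image of one reference cell, the closure of a bounded open set, and the ranges of the $T_\ell^\square$ pull back into one finite-dimensional space of continuous functions. This covers polynomials of bounded degree on boxes or simplices.
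2. The $T_\ell^\square$ reproduce constants and are uniformly Lipschitz from $\mathbb R^N$ to $C^0(\square)$.

*Proof.* Fix $y\in\square$. In case 1, let $u_\ell=\mu(\square)^{-1/p}\|e_\ell\|_{L^p(\square)}$ on $\square$. In case 2, let $u_\ell=\max_i|f(x_i)-\tilde f_\ell(x_i)|$ on $\square$. In both cases $\|u_\ell\|\lesssim h_\ell^\alpha$, and (2.1) gives

$$\max_\square|\hat f_\ell^\square-f(y)|\lesssim u_\ell+h_\ell .$$

In case 1 this uses equivalence of norms on the reference space with the constants adjoined. In case 2 it uses the Lipschitz bound against the constant data $f(y)$. Hence $e_\ell^*\lesssim u_\ell+h_\ell$. Finally, $\nu\{u_\ell>h_\ell\}\lesssim h_\ell^{(\alpha-1)p}\lesssim h_\ell$, because $\alpha>1+1/p$. ∎

### 2.2 The Adaptive Algorithm

The inputs are levels $\ell_0\le L$ and refinement criteria $a_\ell>0$. We call $t_\ell=a_\ell h_\ell^\alpha$ the thresholds.

> **Algorithm 1** ([3]).
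> 1. Refine uniformly to level $\ell_0$.
> 2. For $\ell=\ell_0,\dots,L-1$, compute $\hat f_\ell^\square$ on each current cell of level $\ell$, and refine that cell if $\min_\square|\hat f_\ell^\square|\le t_\ell$.
> 3. Compute $\hat f_L^\square$ on the current cells of level $L$. Return the zero sets of the approximations on all unrefined cells.

The cell containing a given point stops being refined at the level

$$\tau=\min\big(\{\ell:\ \ell_0\le\ell<L,\ Z_\ell>t_\ell\}\cup\{L\}\big),$$

which is a function on $\bar D\times\Omega$. The final approximation is $\hat f_\tau$.

Each visited cell of level $\ell$ is charged $NM_\ell$, and $\mathrm{Work}$ denotes the expected total. As in [3], the error is the expected volume of the region where the sign is wrong:

$$\mathrm{Err}=\nu(E),\qquad E=\{f\le0\}\,\triangle\,\{\hat f_\tau\le0\}.$$

## 3 Complexity Analysis

Assumptions 2.1–2.3 hold throughout this section. We first bound work and error for arbitrary thresholds, and then substitute those of [3].

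### 3.1 Work Analysis

The visited cells of level $\ell$ make up the set $\{\tau\ge\ell\}$. Their cost per unit volume is $\asymp M_\ell h_\ell^{-d}\asymp h_\ell^{-s}$, so

$$\mathrm{Work}\asymp\sum_{\ell=0}^Lh_\ell^{-s}\,\nu\{\tau\ge\ell\}.\tag{3.1}$$

**Lemma 3.1.** For a stable scheme,

$$\mathrm{Work}\lesssim h_{\ell_0}^{-s}+h_L^{1-s}+\sum_{\ell=\ell_0}^{L-1}h_\ell^{-s}t_\ell .$$

*Proof.* Let $\ell_0\le\ell<L$. Comparing with a point of the cell where $|\hat f_\ell|$ is least gives $|f|\le Z_\ell+e_\ell^*+Kh_\ell$. Therefore

$$\{\tau\ge\ell+1\}\subset\{|f|\le t_\ell+(K+\Lambda)h_\ell\}\cup\{e_\ell^*>\Lambda h_\ell\}.$$

By (2.2) and (2.4), this set has measure $\lesssim t_\ell+h_\ell$. Insert this in (3.1), bound the measures at levels up to $\ell_0$ by $\mu(\bar D)$, and sum the geometric series using $s>1$. ∎

### 3.2 Error Analysis

**Lemma 3.2.** For any scheme, stable or not,

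$$\mathrm{Err}\lesssim h_L^{\alpha_p}+\sum_{\ell=\ell_0}^{L-1}a_\ell^{-p}.$$

*Proof.* On $E$ we have $e_\tau=|f|+|\hat f_\tau|$. If $\tau<L$, then $|\hat f_\tau|\ge Z_\tau>t_\tau$. Therefore

$$E\subset\{|f|\le e_L\}\cup\bigcup_{\ell=\ell_0}^{L-1}\{e_\ell>t_\ell\},$$

and (2.3) gives the result. ∎

### 3.3 The Refinement Criteria

For fixed $c>0$ and $R>1$, the choice made in [3] is

$$\ell_0=\big\lceil L(1-q/R)\big\rceil,\qquad t_\ell=c\,h_L^{\alpha_p(1-1/R)}\,(h_\ell/h_{\ell_0})^{\alpha_p/R}.\tag{3.2}$$

We use the same formula to define $t_L$. Since $h_{\ell_0}\asymp h_L^{1-q/R}$, substitution gives, with $\lambda$ as in (1.2),

$$a_{\ell_0}\asymp h_L^{\alpha_p-\alpha},\qquad h_{\ell_0}^{-s}\asymp h_L^{qs/R-s},\qquad t_L\asymp h_L^\lambda.\tag{3.3}$$

### 3.4 Cost-Complexity

**Theorem 3.3.** Choose $L$ with $h_L\asymp\varepsilon^{1/\alpha_p}$, and run Algorithm 1 with (3.2). Then $\mathrm{Err}\lesssim\varepsilon$. If the scheme is stable, then

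$$\mathrm{Work}\lesssim\varepsilon^{-(s-\kappa)/\alpha_p},\qquad \kappa=\min\{1,\ qs/R,\ \lambda\}.$$

In particular, under (1.2) the cost is $O\big(\varepsilon^{-(d-1+\alpha/\beta)/\alpha_p}\big)$.

*Proof.* The $a_\ell$ increase geometrically, because $\alpha_p/R<\alpha$. Hence $\sum_\ell a_\ell^{-p}\lesssim a_{\ell_0}^{-p}\asymp h_L^{\alpha_p}$, and Lemma 3.2 gives the error bound.

The terms $h_\ell^{-s}t_\ell$ form a geometric progression with ratio $b^{s-\alpha_p/R}$. If this ratio exceeds $1$, their sum is $\lesssim h_L^{-s}t_L$. Otherwise it is at most $Lt_{\ell_0}h_{\ell_0}^{-s}\lesssim h_{\ell_0}^{-s}$, because $t_{\ell_0}$ decays exponentially in $L$. Lemma 3.1 and (3.3) now give

$$\mathrm{Work}\lesssim h_L^{-s}\big(h_L^{qs/R}+h_L+h_L^\lambda\big)\asymp h_L^{\kappa-s}.\qquad∎$$

This completes the proof of the main theorem. Example 4.1 shows that $\kappa$ is sharp for all parameter values.

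**Remark 3.4.** Minimising over $1/R$ gives $\lambda\ge\alpha(q-\frac14)$, and $\beta\le1$ gives $qs>\alpha_p$. So (1.2) holds on the whole range $1<R<\alpha_p$ if, for instance, $\alpha\ge2$, $\beta\le1$ and $p\ge3$.

**Remark 3.5.** Theorem 3.3 extends to the two limiting cases used in [3].

- For exact evaluations ($\beta=\infty$, $s=d$), only the case $s=1$ needs comment. The sum $\sum_\ell h_\ell^{1-s}$ in the proof of Lemma 3.1 is then at most $L\lesssim h_{\ell_0}^{-s}$.
- For $p=\infty$ and $q=1$, the proof of Proposition 2.4 gives $e_\ell\lesssim h_\ell^\alpha$ almost everywhere. Since $a_\ell\ge a_{\ell_0}\asymp c$, the sets $\{e_\ell>t_\ell\}$ are null for all sufficiently large $c$, and the theorem holds for such $c$.

### 3.5 The Full Rate for the Remaining Parameters

When (1.2) fails, a change of thresholds is usually enough to recover (1.1).

**Corollary 3.6.** Let the scheme be stable and let $qs>1$, which is automatic if $d\ge2$ or $\beta\le1$. With $h_L\asymp\varepsilon^{1/\alpha_p}$ and

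$$\ell_0=\lceil L/(p+1)\rceil,\qquad t_\ell=c\,(h_\ell/h_{\ell_0})^{1/q},$$

Algorithm 1 has error $O(\varepsilon)$ and cost (1.1).

*Proof.* Since $\alpha>1/q$, the $a_\ell$ increase geometrically, and $a_{\ell_0}^{-p}\asymp h_{\ell_0}^{\alpha p}\asymp h_L^{\alpha_p}$. Since $s>1/q$, the terms $h_\ell^{-s}t_\ell$ increase geometrically from $ch_{\ell_0}^{-s}$ to $h_L^{-s}t_L\asymp h_L^{1-s}$. Apply Lemmas 3.1 and 3.2. ∎

To remove every extra hypothesis, we base each decision on a single, more accurate sample. Fix $c>0$, an exponent $1<\gamma<d+1/\beta$, and a point $x_\square$ in each cell. Let $m=(\alpha-1)p$. Then $m-\alpha_p=p(\alpha_p-1)$, so $m>\alpha_p>1$. Put

$$r_\ell=\frac{h_\ell}{h_L},\qquad t_\ell=c\,h_Lr_\ell^\gamma,\qquad k_\ell=\Big\lceil L-\frac{L-\ell}\alpha\Big\rceil,\qquad \ell_1=\Big\lceil\frac{\alpha_p}mL\Big\rceil .$$

> **Algorithm 2.** Start from $U_0$. On each current cell of level $\ell<L$, evaluate $Y_\ell=\tilde f_{k_\ell}(x_\square)$ and refine if $|Y_\ell|\le t_\ell$. On an unrefined cell of level $\ell$, approximate $f$ by the constant $Y_\ell$ if $\ell<\ell_1$, and by $\hat f_\ell^\square$ otherwise.

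Like Algorithm 1, this uses the rates $p,\alpha,\beta$ but none of the constants in the assumptions. We define $\tau$, $\mathrm{Work}$ and $\mathrm{Err}$ as before, using the new output and charging for all evaluations.

**Theorem 3.7.** Under Assumptions 2.1–2.3 alone, Algorithm 2 with $h_L\asymp\varepsilon^{1/\alpha_p}$ has error $O(\varepsilon)$ and cost (1.1).

*Proof.* Let $B\subset\bar D\times\Omega$ be the set on which $|Y_\ell-f(x_\square)|>t_\ell/2$ for some $\ell<L$, where $\square\in U_\ell$ is the cell containing the point. Since $h_{k_\ell}^\alpha\asymp h_L^\alpha r_\ell$, Markov's inequality gives

$$\nu(B)\lesssim h_L^m\sum_{\ell<L}r_\ell^{-(\gamma-1)p}\lesssim h_L^m .$$

Outside $B$ we have

$$|Y_\ell-f|\le t_\ell/2+Kh_\ell\qquad\text{for all }\ell<L.\tag{3.4}$$

*Work.* Outside $B$, the event $\tau>\ell$ forces $|f|\le3t_\ell/2+Kh_\ell$. Also $h_L^m\lesssim h_\ell\lesssim t_\ell\asymp t_{\ell+1}$ and $t_0\gtrsim1$. By (2.2), therefore, $\nu\{\tau\ge\ell\}\lesssim t_\ell$ for $0\le\ell\le L$. As $k_\ell\ge\ell$, a visited cell costs at most $(N+1)M_{k_\ell}$. Hence

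$$\mathrm{Work}\lesssim\sum_{\ell=0}^LM_{k_\ell}h_\ell^{-d}t_\ell\asymp h_L^{1-s}\sum_{\ell=0}^Lr_\ell^{\gamma-d-1/\beta}\lesssim h_L^{1-s}.$$

*Error.* Since $t_\ell/h_\ell=cr_\ell^{\gamma-1}$, there is an integer $J\ge1$, independent of $L$, such that $t_\ell\ge4Kh_\ell$ for $\ell\le L-J$. We may assume $\ell_1\le L-J$, as this excludes only finitely many $L$.

Suppose that $\tau=\ell\le L-J$ outside $B$. By (3.4), $f$ has the sign of $Y_\ell$, and $|f|>t_\ell/4\ge Kh_\ell$. A wrong sign then requires $\ell\ge\ell_1$ and $e_\ell>Kh_\ell$. If instead $\tau=\ell>L-J$, a wrong sign requires $|f|\le e_\ell$. By (2.3),

$$\mathrm{Err}\lesssim\nu(B)+\sum_{\ell\ge\ell_1}h_\ell^m+\sum_{\ell=L-J+1}^Lh_\ell^{\alpha_p}\lesssim h_L^{\alpha_p}.\qquad∎$$

## 4 Counterexamples

Both examples use dyadic cubes in $\bar D=[0,1]^d$, with $h_\ell=2^{-\ell}$ and

$$f(x)=x_1-\tfrac12,\qquad \tilde f_\ell=(1+\zeta h_\ell^\alpha)f .$$

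Here $x_1$ is the first coordinate and $\zeta$ is a random sign. The parameters $d$, $p$, $\beta$ and $\alpha>1/q$ are arbitrary. Assumptions 2.1 and 2.2 hold.

### 4.1 The Parameter Restriction

**Example 4.1.** Let $T_\ell^\square$ be multilinear interpolation at the vertices. It reproduces $f$ and admits $K_\ell^\square=h_\ell^{d/p}$, so Assumption 2.3 holds. It is stable by Lemma 2.6.

Run Algorithm 1 with (3.2). We have $|\hat f_\ell|=|\tilde f_\ell|\le2|f|$ and $t_\ell\ge t_L$, so $\tau=L$ wherever $|f|\le t_L/2$. We also have $\tau=L$ wherever $|f|<h_L$, because the cells containing such a point meet $\mathcal L_0$ at every level up to $L$. The terms $\ell=\ell_0$ and $\ell=L$ of (3.1) give

$$\mathrm{Work}\gtrsim h_{\ell_0}^{-s}+h_L^{-s}(h_L+t_L)\asymp h_L^{\kappa-s}.$$

Thus, whenever (1.2) fails, the bound (1.1) fails for every choice of $L$ with $h_L=O(\varepsilon^{1/\alpha_p})$.

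This happens for ordinary parameters. If $p=\alpha=2$, then $\lambda<8/9$ for every admissible $R\in(1,4/3)$. The value $R=7/6$ recommended in [3] gives $\lambda=124/147$.

The discrepancy has two sources in [3]. The inequality $t_\ell\lesssim h_\ell$ asserted in its Lemma 3.8 does not hold in general, and the term $h_{\ell_0}^{-s}$ in its Lemma 3.4 is not compared with the final rate.

### 4.2 The Stability Property

**Example 4.2.** Multiply the interpolant of Example 4.1 by

$$\chi(x)=\min\big\{1,\ |x-y_\square|/h_\ell^{1+\alpha p}\big\},$$

where $y_\square$ is the centre of the cell. The resulting operators are linear and uniformly bounded into $C^0(\square)$, and they admit the same constants $K_\ell^\square$. The factor $\chi$ differs from $1$ on a fraction $O(h_\ell^{\alpha p})$ of each cell, so Assumption 2.3 still holds.

However, $\hat f_\ell^\square(y_\square)=0$ on every cell. Algorithm 1 therefore refines everywhere, whatever the thresholds, and incurs the cost $\asymp h_L^{-s}$ of a uniform grid.

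## 5 Conclusion

Viewed from a single point of the domain, the algorithm of [3] is a stopping rule, and its analysis reduces to two inclusions and geometric sums. For stable schemes this gives the sharp cost exponent for the original thresholds, which equals the claimed one precisely under (1.2). Other thresholds recover the claimed rate whenever $qs>1$, and Algorithm 2 recovers it under the original hypotheses alone. Stability is a sufficient condition, and we have not characterised the unstable schemes for which Algorithm 1 remains efficient.
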